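# Output regulation from data with exosignals of unknown size: polynomial laws and critical reset rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator for an unknown linear plant can be designed from input-output data with no bound on the unmeasured exosignal, provided that the exosignal follows a known linear exosystem throughout the experiment. We determine which other kinds of prior knowledge allow such a guarantee.

The plant is multivariable and discrete-time, admits a robust regulator, and has a known bound $\ell$ on its observability index. The exosignal is fixed before the input is drawn and lies in a shift-invariant semialgebraic class. Suppose that its scalar filtered versions of lag $\ell$ obey a common nontrivial polynomial recurrence. Then a finite noise-free record almost surely determines a regulator. Given bounds on the plant coefficients and the noise power, a noisy record of length $T$ gives the leading Markov parameters to accuracy $O(T^{-1/2})$, uniformly in the size of the exosignal. If there is no such recurrence, no experiment with inputs bounded in probability guarantees a linear regulator with probability above $1/2$.

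We then let an exosystem of dimension $n_w$, with minimal polynomial of degree $d$, be reset at unknown times to arbitrary states. The critical mean time between resets is exactly $\min\{n_w,\ell+d\}$. For noise-free data, $p$ outputs and resets chosen with knowledge of the input, it is at most $\min\{n_w,\ell+d\}+\min\{n_w,p\ell+d\}$. This value is exact for one output, for $n_w\le \ell+d$, and for sufficiently rich exosystems.

## 1. Introduction

An experiment on a plant that is to be regulated takes place while the exosignal is acting. The exosignal is not measured and may be much larger than the test input.

Bisoffi, Liu, Hu and De Persis [1] showed that its size need not matter. If $w^+=Sw$ with $S$ known, the exosignal occupies a known subspace of the data and a linear constraint removes it. A regulator is then computed from input-output data with no bound on $w$.

That argument needs one solution of $w^+=Sw$ to last for the whole experiment. Real loads switch, and vibrations change amplitude and phase. A single such event at an unknown time invalidates the linear constraint, by an amount for which no bound is available. This raises two questions. What must be known about an exosignal for its size to be irrelevant? How often may an exosystem be reset before the data cease to determine a regulator?

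### 1.1. Contribution

The plant has $m$ inputs, $p$ outputs and observability index at most $\ell$, and satisfies the standard solvability conditions. It may be unstable and nonminimum phase.

**(i) A characterization (Theorem 4.2).** For semialgebraic classes of input-independent exosignals, and inputs bounded in probability, a size-independent design exists if and only if the filtered exosignal obeys a polynomial recurrence. In that case noise-free identification is exact. With noise, and known bounds on the plant coefficients and noise power, the parametric rate $T^{-1/2}$ holds uniformly in the size.

**(ii) Input-independent resets (Theorem 4.3).** The critical mean time between resets is $\min\{n_w,\ell+d\}$, with or without noise. It is at most $n_w$, whatever the order of the plant. A scalar step disturbance may jump at any fraction of the instants smaller than one.

**(iii) Worst-case resets (Theorem 4.4).** For noise-free data and almost every input, a mean time above $\min\{n_w,\ell+d\}+\min\{n_w,p\ell+d\}$ suffices for all plants and all resets at once. This is sharp if $p=1$, if $n_w\le\ell+d$, or if $S$ is rich in the sense of Section 4.3. In the last case the critical time is $(p+1)\ell+2d$. For $p>1$ this exceeds the value $2(\ell+d)$ at which a majority of the data equations are valid.

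**(iv) Computation (Proposition 4.5).** For controllable plants and noise-free data, the two critical times for rich exosystems can be approached within any fixed factor $1+\eta$. For fixed $m$, $p$ and $\eta$, the cost is polynomial in $\ell$, $d$ and $T$.

Outside (iv) the procedures are nonconvex, and the constants in the noisy bounds are not explicit. The negative results concern linear time-invariant regulators computed from the record, as in [1].

### 1.2. Relation with the literature

The linear removal of the exosignal goes back to [2] and is also used in [3, 4]. These works rely on a known exosystem that is not reset during the experiment. The adaptive regulator of [5] treats unknown fixed frequencies for a known plant. The shortest disturbance-free identification experiment is found in [6]. The program of [1] requires the plant order to equal $p\ell$. We do not; see [7] for this restriction in the absence of exosignals.

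The closest results concern identification under sparse attacks of arbitrary size. Exact recovery with a measured state is studied in [8]. With output measurements, [9] obtains exact recovery for nilpotent plants and approximate recovery for stable ones, at an attack probability inversely proportional to the number of estimated Markov parameters. Those estimators are convex and allow attack values that depend on the past. Our results instead give exact recovery without nilpotency or stability, and locate the critical rates.

Random inputs are known to average out input-independent disturbances [10, 11], with an error that grows with the size of the disturbance. Size-independent consistency is known for regression with oblivious outliers [12], where a positive fraction of the equations have small errors. Here every equation may have an arbitrarily large error.

We use several established ideas. They are dimension counting for generic experiments [13], polynomial identities that eliminate an unknown switching sequence [14], comparison with an independent copy of the regressors [15], and the sign obstruction to simultaneous stabilization [16]. The new steps are the estimator of Section 3 with its analysis, and the overlap count and matching construction behind Theorem 4.4.

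### 1.3. Outline

Section 2 states the problem. Section 3 gives estimates of the plant that do not depend on the size of the exosignal. Section 4 contains the main results and Section 5 gives examples. All proofs are deferred to the appendices.

### 1.4. Notation

A filter $F=\sum_jF_jz^{-j}$ acts by $(Fv)(t)=\sum_jF_jv(t-j)$, and $F^i$ is its $i$th row. It has *lag* $\ell$ if $F_j=0$ outside $0\le j\le\ell$. Euclidean norms are written $|\cdot|$ and operator norms $\|\cdot\|$. A set is *semialgebraic* if it is a finite Boolean combination of polynomial equations and inequalities. Intervals of time are intervals of integers.

## 2. Problem formulation

The plant is
$$x^+=Ax+Bu+Pw+\nu_x,\qquad y=Cx+Qw+\nu_y, \tag{2.1}$$
with input $u\in\mathbb R^m$, output $y\in\mathbb R^p$, exosignal $w\in\mathbb R^{n_w}$ and noises $\nu_x,\nu_y$, where $m\ge p$. Its matrices and order are unknown. Only $u$ and $y$ are measured.

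A matrix $S$ with eigenvalues in $|z|\ge1$ is given. Its minimal polynomial is written $z^d\mu(z)$, so $\mu=1+\mu_1z^{-1}+\dots+\mu_dz^{-d}$. A *regulator* is a linear time-invariant output feedback that stabilizes (2.1) and, without noise, gives $y\to0$ for all $P,Q$ and all solutions of $w^+=Sw$.

**Assumption 2.1.** The plant is *admissible*, in the following sense. The pair $(A,C)$ is observable with index at most a known $\ell\ge1$. The pair $(A,B)$ is stabilizable. The matrix $\left[\begin{smallmatrix}A-\lambda I&B\\ C&0\end{smallmatrix}\right]$ has full row rank at each eigenvalue $\lambda$ of $S$.

Under this assumption there is a stabilizing controller that contains a $p$-copy internal model of $S$, and each such controller is a regulator [17, Ch. 1]. Whether a controller stabilizes depends only on $G=C(zI-A)^{-1}B$. Hence $G$ determines a regulator.

The *record* consists of $u(t),y(t)$ for $1-\ell\le t\le T$. Eliminating the state as in [1, §3] gives
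$$(Dy)(t)=(Nu)(t)+(\Gamma w)(t)+\nu(t),\qquad 1\le t\le T. \tag{2.2}$$
Here $D,N,\Gamma$ have lag $\ell$, $D_0=I$, $N_0=0$ and $D^{-1}N=G$. The term $\nu$ collects the noises.

Conversely, every such triple $(D,N,\Gamma)$ has an observer-form realization of order $p\ell$. Its first $\ell$ outputs can be assigned freely through the initial state.

Let $\Theta\in\mathbb R^{p\times q}$, with $q:=(m+p)\ell$, collect the free coefficients of $(D,N)$. Put $r:=2p\ell$, and let $g(\Theta)$ be the vector of the first $r$ Markov parameters of $D^{-1}N$. The difference of two such transfer functions has order at most $r$, so $g(\Theta)$ determines $D^{-1}N$.

The next assumption is used only for noisy data.

**Assumption 2.2.** For known $\beta\ge2$ and $\varepsilon>0$, the entries of $\Theta$ have modulus at most $\beta$, and $\sum_{t=1}^T|\nu(t)|^2\le\varepsilon^2T$.

During the experiment, $w$ need not solve $w^+=Sw$. Our prior knowledge about it is described as follows.

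**Definition 2.3.** An *exosignal class* $\mathcal W$ is a sequence of nonempty semialgebraic sets $\mathcal W_L\subset(\mathbb R^{n_w})^L$, $L\ge1$, such that any $L'$ consecutive samples of an element of $\mathcal W_L$ form an element of $\mathcal W_{L'}$. Set
$$\mathcal V_L:=\{((\gamma w)(1),\dots,(\gamma w)(L)):\ w\in\mathcal W_{L+\ell},\ \gamma\text{ a }1\times n_w\text{ filter of lag }\ell\}.$$
The class *obeys a law of length $L_0$* if some nonzero polynomial vanishes on $\mathcal V_{L_0}$.

The exosignals of [1] obey the linear law $\mu\gamma w=0$. Since $\gamma$ is unrestricted, each $\mathcal V_L$ is a cone. No class therefore bounds the term $\Gamma w$ in (2.2).

An *experiment* generates $u$ causally from $y$ and a random seed. It is *tight* if $\mathbb P(|u|>b)\to0$ as $b\to\infty$, uniformly over plants, initial states, exosignals and noises. Open-loop experiments are tight, and so are feedback experiments with saturated inputs.

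In all probabilistic statements, the initial state, $w$ and the noises are fixed before the seed is drawn.

**Problem 2.4.** Given $\mathcal W$, find for each $T$ a tight experiment and a map from records to controllers with the following property. For every admissible plant, the probability of obtaining a regulator tends to one as $T\to\infty$. The convergence must be uniform over $P$, $Q$, the initial state, $w\in\mathcal W_{T+\ell}$ and the noises, subject to Assumption 2.2.

A noise-free record *identifies the plant* if $D'^{-1}N'=G$ for every $(D',N',\Gamma',w')$ that satisfies (2.2) with $\nu=0$ and with $w'$ allowed by the prior knowledge.

## 3. Size-independent estimation of the plant

We begin with exact data.

**Lemma 3.1.** Let $\mathcal V\subset\mathbb R^{T-r}$ be semialgebraic of codimension greater than $q$. Let $u$ be an open-loop random input with a density. Almost surely, the following holds for all $(D',N')$: if each component of $D'y-N'u$, restricted to $r<t\le T$, lies in $\mathcal V$, then $D'^{-1}N'=G$.

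*Proof.* See Appendix A. ∎

With noise we use a different principle. After the response of the true plant to the input has been subtracted, what remains is independent of the input. We test this independence through the distance to the law.

Fix $\eta\in(0,1]$ and a nonempty semialgebraic set $\mathcal V\subset\mathbb R^L$ of codimension greater than $p\ell$. Cut $[1,T]$ into $J:=\lfloor T/M\rfloor$ consecutive blocks of length $M:=L+r$, discarding the remainder. Let $u_j$ and $y_j$ stack the input and output of block $j$. Write $[v]$ for the last $L$ samples of a signal $v$ on a block.

Let $\mathcal B$ be the set of coefficient matrices with entries in $[-\beta,\beta]$. For $\Theta'\in\mathcal B$, let $\mathcal T_{\Theta'}\in\mathbb R^{pM\times mM}$ be the Toeplitz matrix of its zero-state response on a block. For $x\in\mathbb R^{pM}$ define
$$\psi(x):=\min_{\Theta'\in\mathcal B}\ \max_{1\le i\le p}\operatorname{dist}\big([D'^ix],\mathcal V\big),\qquad f(x):=\min\{1,\max\{0,\,a+1-\psi(x)\}\},$$
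where $a:=2\varepsilon\sqrt{M/\eta}$. The function $f$ is Lipschitz. It equals one if $\psi\le a$ and zero if $\psi\ge a+1$.

In this section and its proofs, constants depend only on $m,p,\ell,\beta,\varepsilon,\eta$ and $\mathcal V$. The essential feature of the next bound is that it is uniform in $x$.

**Lemma 3.2.** There is a constant $C_0$ with the following property. Let $\Theta_1,\Theta_2\in\mathcal B$ satisfy $g(\Theta_1)\ne g(\Theta_2)$, and put
$$\Delta:=\frac{\mathcal T_{\Theta_1}-\mathcal T_{\Theta_2}}{|g(\Theta_1)-g(\Theta_2)|}.$$
Then $\|\Delta\|\le C_0$ and, for a standard Gaussian vector $v$,
$$\mathbb E f(x+s\Delta v)\le C_0/s\qquad\text{for all }x\in\mathbb R^{pM},\ s>0 .$$

*Proof.* See Appendix B. ∎

Apply an independent standard Gaussian input. Also generate independent copies $u_j'$ of the $u_j$, which are never applied to the plant. Define
$$\Phi(\Theta',H):=\frac1J\sum_{j=1}^J\Big(f(y_j-\mathcal T_{\Theta'}u_j-Hu_j)-f(y_j-\mathcal T_{\Theta'}u_j-Hu'_j)\Big)$$
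and
$$\hat\Theta\in\arg\min_{\Theta'\in\mathcal B}\ \max_{\|H\|\le b}\Phi(\Theta',H). \tag{3.1}$$
Here $H\in\mathbb R^{pM\times mM}$, and the constant $b$ is fixed in Appendix C. Ties are broken lexicographically, and $\hat\Theta:=0$ if $J=0$.

**Proposition 3.3.** Let Assumption 2.2 hold. Suppose that on at least $\eta J$ blocks, $[\Gamma^iw]\in\mathcal V$ for all $i$. There is a constant $C$ such that, for each $\alpha\in(0,1)$, with probability at least $1-\alpha$,
$$|g(\hat\Theta)-g(\Theta)|\le C\sqrt{\frac{\log(2/\alpha)}{T}} . \tag{3.2}$$

*Proof.* See Appendix C. ∎

Nothing is assumed about $w$ on the other blocks, and their positions are unknown. The last lemma turns such an estimate into a regulator without knowledge of the plant order.

**Lemma 3.4.** There is a map from pairs $(\hat g,\delta)$ to controllers with the following property. For each admissible plant there is $\delta_0>0$, depending only on $G$ and $S$, such that the map returns a regulator whenever $|\hat g-g(\Theta)|\le\delta\le\delta_0$.

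*Proof.* See Appendix D. ∎

## 4. Data-driven output regulation with exosignals of unknown size

### 4.1. General exosignal classes

The negative results use two pairs of plants. In all four plants,
$$y_i(t)=y_{i-1}(t-\ell)+u_i(t-\ell),\qquad 2\le i\le p .$$
The first pair has the first equations
$$y_1(t)=2y_1(t-\ell)\pm u_1(t-\ell). \tag{4.1$_\pm$}$$
The second pair has the first equations
$$y_1(t)=y_p(t-\ell)+u_1(t-\ell), \tag{4.2$_+$}$$
$$y_1(t)=4y_1(t-\ell)-y_p(t-\ell)-u_1(t-\ell). \tag{4.2$_-$}$$

**Lemma 4.1.** The four plants, in observer form, are admissible. No linear time-invariant controller stabilizes both plants of a pair.

*Proof.* See Appendix E. ∎

**Theorem 4.2.** Problem 2.4 is solvable if and only if $\mathcal W$ obeys a law. More precisely, let Assumption 2.1 hold and let $w\in\mathcal W_{T+\ell}$.

(i) Suppose that $\mathcal W$ obeys a law of length $L_0$, that there is no noise, and that $T\ge r+(q+1)L_0$. Then an open-loop random input with a density almost surely gives a record that identifies the plant.

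(ii) Suppose that $\mathcal W$ obeys a law of length $L_0$ and that Assumption 2.2 holds. Then the estimator (3.1), with Gaussian input, $\mathcal V=\mathcal V_{(p\ell+1)L_0}$ and $\eta=1$, satisfies (3.2). The constant does not depend on $P$, $Q$, $w$ or the initial state.

(iii) Suppose that $\mathcal W$ obeys no law. Take any $T$, any tight experiment, any design map and any $\alpha>0$. Then for one of the plants (4.1$_\pm$), and some $P$, $Q$, initial state and $w\in\mathcal W_{T+\ell}$, the designed controller is stabilizing with probability at most $\frac12+\alpha$. This holds without noise.

*Proof.* See Appendix F. ∎

The rate in (ii) is the usual minimax rate of linear regression with Gaussian noise. It cannot be improved even when there is no exosignal.

### 4.2. Resets that do not depend on the input

A *reset* is an instant $t$ at which $w(t)\ne Sw(t-1)$. We now take as prior knowledge that the record contains at most $R$ resets. Their times and values are unknown, and they may cluster. Put
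$$k:=\min\{n_w,\ \ell+d\}.$$

**Theorem 4.3.** Let Assumption 2.1 hold.

(i) Suppose that there is no noise and $T>kR+r+q+(\ell+2)n_w$. Then an open-loop random input with a density almost surely gives a record that identifies the plant.

(ii) Let Assumption 2.2 hold and fix $\tau>k$. For a suitable choice of $\mathcal V$ and $\eta$, the estimator (3.1) with Gaussian input satisfies (3.2) whenever $R\le T/\tau$. The constant depends only on $m,p,\ell,\beta,\varepsilon,S$ and $\tau$.

(iii) If $T\le kR$, the conclusion of Theorem 4.2(iii) holds with an exosignal that has at most $R$ resets.

*Proof.* See Appendix G. ∎

### 4.3. Worst-case resets

We now ask for one input sequence that works for all plants and all resets. Put
$$K:=\min\{n_w,\ell+d\}+\min\{n_w,p\ell+d\}=\min\{2n_w,\ n_w+\ell+d,\ (p+1)\ell+2d\}.$$

Call $S$ *rich* if $n_w\ge p(\ell+d)$ and at least $p$ of its invariant polynomials equal its minimal polynomial. This is the relevant case when only the modes of the exosystem are known, and not the number of sources.

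**Theorem 4.4.** Let Assumption 2.1 hold and let there be no noise.

(i) Suppose that $T>KR+d+p\ell+2pq+2p(\ell+1)n_w$. Then almost every input sequence has the following property. For every admissible plant, all $P,Q$, every initial state and every exosignal with at most $R$ resets, the record identifies the plant.

(ii) Suppose that $p=1$, or $n_w\le\ell+d$, or $S$ is rich, and that $T\le KR$. Then for every input sequence there are two admissible plants that produce the same record, each under an exosignal with at most $R$ resets, and that have no common linear time-invariant stabilizer. If $n_w\le\ell$, this also holds for every feedback experiment.

*Proof.* See Appendix H. ∎

The condition $n_w\le\ell+d$ covers every cyclic $S$, since then $n_w=d$. For the remaining exosystems, the proof places the critical time between $2k$ and $K$. We have not determined it exactly there.

### 4.4. Computation

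When resets are less frequent, the search over plants reduces to linear algebra. Consider either of two settings:

- $\tau_0:=\ell+d$, with an open-loop random input that has a density. The conclusion below then holds almost surely.
- $\tau_0:=(p+1)\ell+2d$, with arbitrary resets. The conclusion then holds for almost every input sequence.

**Proposition 4.5.** Let Assumption 2.1 hold, with $(A,B)$ controllable and no noise. There is a constant $C$, depending only on $m$ and $p$, with the following property. If $0<\eta\le1$ and
$$T\ge\max\{(1+\eta)\tau_0R,\ C(\ell+d)/\eta^2\},$$
then $G$ can be computed from the record, $R$ and $\mu$ in at most $T^2\big((\ell+d)/\eta\big)^{C/\eta}$ exact arithmetic operations and comparisons.

*Proof.* See Appendix I. ∎

For rich $S$, the two values of $\tau_0$ are the critical times $k$ and $K$.

## 5. Examples

**A sinusoid with resets.** The aircraft example of [1] has $p=1$, $\ell=4$ and $n_w=d=2$. Thus $k=2$ and $K=4$. The amplitude and phase may jump arbitrarily every three samples if the jumps are independent of the input, and every five samples in the worst case.

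An equation from which $\mu$ has removed the sinusoid spans $\ell+d+1=7$ samples. In both cases every such equation is therefore hit by a reset. A sufficiently long noise-free record still determines $G$ exactly.

**Nonlinear and switched exosystems.** Counting the coefficients of $\gamma$ gives
$$\dim\mathcal V_L\le\dim\mathcal W_{L+\ell}+(\ell+1)n_w. \tag{5.1}$$
So a class obeys a law whenever $\liminf_L\dim\mathcal W_L/L<1$.

For instance, let $w^+=s_{\sigma(t)}(w)$. Here $s_1,\dots,s_h$ are unknown polynomial maps of bounded number and degree, and $\sigma$ may switch at every step. Then $\dim\mathcal W_L$ is bounded, and Theorem 4.2(i)–(ii) applies.

**Scalar exosignals.** Let $n_w=1$. If a nonzero polynomial vanishes on some $\mathcal W_L$, the codimension of $\mathcal W_L$ grows linearly in $L$, and (5.1) gives a law. Otherwise the filter $\gamma=1$ shows that there is none.

Thus a signal that is arbitrary, except that it repeats its previous value at least once in every hundred samples, can be handled at any size. It satisfies $\prod_t(w(t+1)-w(t))=0$ on long enough windows. A signal known only to be monotone cannot be handled at arbitrary size. Neither can one known only to satisfy $|w(t+1)-w(t)|\le10^{-6}|w(t)|$.

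## Appendix A. Proof of Lemma 3.1

We use the following standard facts [18, Ch. 2].

- Images and projections of semialgebraic sets under semialgebraic maps are semialgebraic, of no larger dimension.
- For a semialgebraic set, four properties are equivalent: positive codimension, empty interior, measure zero, and containment in the zero set of a nonzero polynomial.
- If each member of a semialgebraic family with $s$ real parameters has codimension greater than $s$, then the union has positive codimension.

Write $y=y^\circ+Gu$, where $Gu$ is the zero-state response and $y^\circ$ does not depend on $u$. Suppose that $G':=D'^{-1}N'\ne G$. The first nonzero Markov parameter of $G-G'$ occurs at a lag of at most $r$. Since $D'_0=I$, the same is true of some row $i$ of $D'G-N'=D'(G-G')$. By triangularity, the affine map
$$u\mapsto\big((D'^iy-N'^iu)(t)\big)_{r<t\le T} \tag{A.1}$$
is then onto $\mathbb R^{T-r}$.

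For each row $(D'^i,N'^i)$ for which (A.1) is onto, the preimage of $\mathcal V$ has codimension greater than $q$. These rows form a semialgebraic family with $q$ parameters. The union of the preimages, over these rows and over $i$, therefore has measure zero. ∎

## Appendix B. Proof of Lemma 3.2

**Claim B.1.** Let $(Z_\theta)$ be a semialgebraic family of subsets of $\mathbb R^n$. There is a constant $C$ such that, whenever $\dim Z_\theta<n$, the $\delta$-neighbourhood of $Z_\theta$ has standard Gaussian measure at most $C\delta$.

*Proof.* The family is described by the signs of finitely many polynomials $F_i(\theta,\cdot)$. Suppose that $Z_\theta$ has empty interior. Then it lies in the zero set of the product of those $F_i(\theta,\cdot)$ that do not vanish identically, because all signs are locally constant off this zero set. The degree of the product is bounded independently of $\theta$.

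Wongkew's theorem [19] gives the following for $\delta\le1$. Within any unit cube, the $\delta$-neighbourhood of the zero set of a nonzero polynomial has volume at most $C'\delta$, where $C'$ depends only on $n$ and the degree. Sum over the cubes of the integer grid, each weighted by the maximum of the Gaussian density on it. The case $\delta>1$ is trivial. ∎

Let $G_1,G_2$ be the two transfer functions, and put $F:=(G_1-G_2)/|g(\Theta_1)-g(\Theta_2)|$. The first $r$ Markov parameters of $F$ have norm one. All its Markov parameters satisfy a monic recurrence of order $r$ with bounded coefficients, given by the product of the two characteristic polynomials. This bounds $\|\Delta\|$.

For a row $D'^i$, let $\Lambda(D'^i)$ be the linear map $v\mapsto[D'^i\Delta v]$.

Take $\Theta'\in\mathcal B$. The first $r$ coefficients of $D'^{-1}$ are bounded. Hence some row $D'^iF$ has its first $r$ Markov parameters of norm at least a constant $c_1>0$. Its first $M$ Markov parameters are bounded.

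Every strictly causal row filter with these two properties maps block inputs onto $\mathbb R^L$, by triangularity and $M=L+r$. The corresponding coefficient vectors form a compact set. So, for this $i$, the smallest singular value of $\Lambda(D'^i)$ is at least a constant $c_2>0$.

Let $Z$ be the set of all $v'$ such that
$$[D'^i(x+s\Delta v')]\in\mathcal V$$
for some $i$ and some row $D'^i$ with $\Lambda(D'^i)$ onto. A row has $p\ell$ free coefficients and $\operatorname{codim}\mathcal V>p\ell$, so $\dim Z<mM$. The sets $Z$ belong to one semialgebraic family, with parameter $(x,s\Delta)$.

Suppose that $f(x+s\Delta v)>0$. Then for some $\Theta'\in\mathcal B$, every $[D'^i(x+s\Delta v)]$ is at distance less than $a+1$ from $\mathcal V$. Using the row found above, we can move $v$ into $Z$ by a correction of norm at most $(a+1)/(c_2s)$. Since $f\le1$, Claim B.1 gives the result. ∎

## Appendix C. Proof of Proposition 3.3

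Let $\bar\rho$ be the diameter of $g(\mathcal B)$. Put
$$s_*:=4C_0/\eta,\qquad b:=C_0(s_*+\bar\rho).$$
The error never exceeds $\bar\rho$, so (3.2) is trivial for bounded $T$. We may therefore assume $J\ge1$, which gives $T\le2MJ$.

*Step 1: the residuals of the true plant.* Let $x_j:=y_j-\mathcal T_\Theta u_j$. By linearity, $x_j$ depends only on the initial state, $w$, the noises and the inputs before block $j$. Since $DG=N$ and $r\ge\ell$, equation (2.2) gives
$$[Dx_j]=[\Gamma w+\nu].$$
At most $\varepsilon^2T/a^2\le\eta J/2$ blocks carry noise of norm greater than $a$. On each remaining block where the hypothesis on $\Gamma w$ holds, $\psi(x_j)\le a$. Hence
$$\frac1J\sum_jf(x_j)\ge\frac\eta2 . \tag{C.1}$$

*Step 2: uniform concentration.* Let $\bar\Phi$ be obtained from $\Phi$ by replacing each summand by its conditional mean given the past of its block. With $E:=\mathcal T_\Theta-\mathcal T_{\Theta'}$ and independent standard Gaussian vectors $v,v'$,
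$$\bar\Phi(\Theta',H)=\frac1J\sum_j\mathbb E_{v,v'}\big[f(x_j+Ev-Hv)-f(x_j+Ev-Hv')\big]. \tag{C.2}$$
In particular, $\bar\Phi(\Theta,H)=0$ for all $H$.

Write $\theta=(\Theta',H)$. The functions $f$ and $\Theta'\mapsto\mathcal T_{\Theta'}$ are Lipschitz. Between two parameters $\theta$ and $\tilde\theta$, the $j$th summand therefore changes by at most a constant times
$$|\theta-\tilde\theta|\,(|u_j|+|u_j'|).$$
This bound does not involve $x_j$.

The centred changes are thus conditionally sub-Gaussian martingale differences. It follows that $\Phi-\bar\Phi$ has sub-Gaussian increments, with parameter a constant times $|\theta-\tilde\theta|/\sqrt J$. It vanishes at $H=0$, and its index set is bounded and of fixed dimension.

Dudley's inequality in tail form [20, Thm. 8.1.6] now gives a constant $C_1$ such that, with probability at least $1-\alpha$,
$$\sup|\Phi-\bar\Phi|\le\zeta:=C_1\sqrt{\log(2/\alpha)/J}.$$
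On this event, (3.1) yields
$$\bar\Phi(\hat\Theta,H)\le\max_{\|H'\|\le b}\Phi(\Theta,H')+\zeta\le2\zeta\qquad\text{for all }\|H\|\le b. \tag{C.3}$$

*Step 3: telescoping.* Let $\rho:=|g(\hat\Theta)-g(\Theta)|$ and suppose that $\rho>0$. Write $\mathcal T_\Theta-\mathcal T_{\hat\Theta}=\rho\Delta$, and define
$$h(s):=\frac1J\sum_j\mathbb E_vf(x_j+s\Delta v).$$
By (C.1), $h(0)\ge\eta/2$. By Lemma 3.2, $h(s)\le\eta/4$ for $s\ge s_*$.

For $0\le s<s_*$, take $H=(s+\rho)\Delta$, whose norm is at most $b$. The two arguments of $f$ in (C.2) become
$$x_j-s\Delta v\qquad\text{and}\qquad x_j+\Delta\big(\rho v-(s+\rho)v'\big).$$
Since $v$ and $v'$ are independent standard Gaussians, (C.3) reads
$$h(s)-h\Big(\sqrt{(s+\rho)^2+\rho^2}\Big)\le2\zeta .$$

Start from $s_0=0$ and set $s_{i+1}:=\sqrt{(s_i+\rho)^2+\rho^2}\ge s_i+\rho$. The first index $n$ with $s_n\ge s_*$ satisfies $n\le s_*/\rho+1$. Summing the inequalities gives
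$$\frac\eta4\le h(0)-h(s_n)\le2\zeta\Big(\frac{s_*}\rho+1\Big).$$
If $\zeta\le\eta/16$, this implies $\rho\le16s_*\zeta/\eta$. Otherwise $\rho\le\bar\rho\le16\bar\rho\zeta/\eta$. Both cases give (3.2). ∎

## Appendix D. Proof of Lemma 3.4

Enumerate the controllers that consist of the $p$-copy internal model and a stabilizer with rational coefficients. Given $(\hat g,\delta)$, consider the systems whose first $r$ Markov parameters are within $\delta$ of $\hat g$, and keep those of least order. Return the first controller that stabilizes all of them, or zero if there is none.

Let $n\le p\ell$ be the McMillan degree of $G$. Its Hankel matrix with $p\ell$ block rows and columns has rank $n$. The systems considered have Markov parameters within $2\delta$ of $g(\Theta)$. For small $\delta$ they therefore have order at least $n$. So the least order is $n$, and a minimal realization of $G$ is kept.

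Fix a nonsingular $n\times n$ submatrix of the Hankel matrix of $G$. The Ho–Kalman construction [21] based on this submatrix expresses a realization of each kept system as a continuous function of its first $r$ Markov parameters. These realizations converge uniformly to one of $G$ as $\delta\to0$.

Closed-loop stability is an open condition. Hence, for small $\delta$, some listed controller stabilizes all kept systems. The returned controller then stabilizes $G$ and contains the internal model, so it is a regulator. ∎

## Appendix E. Proof of Lemma 4.1

In each plant, $z^\ell N$ is a constant matrix of rank $p$. The observer form is therefore controllable and has no transmission zeros, so it is admissible.

Suppose that a controller stabilizes both plants of a pair. Write it as $Xu=Yy$, with $X,Y$ left coprime polynomials in $z^{-1}$ and $X(\infty)=I$. For each plant, the function
$$\det\begin{bmatrix}D&-N\\-Y&X\end{bmatrix}$$
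equals one at infinity and has no zero in $|z|\ge1$. It is therefore positive at $z_0=2^{1/\ell}$.

At $z_0$, the two matrices $[D\ \ {-N}]$ of a pair differ exactly by the sign of their first row. The two determinants thus have opposite signs, a contradiction. ∎

## Appendix F. Proof of Theorem 4.2

*Items (i) and (ii).* Any $L_0$ consecutive samples of an element of $\mathcal V_L$ form an element of $\mathcal V_{L_0}$. If there is a law of length $L_0$, it follows that
$$\operatorname{codim}\mathcal V_L\ge\lfloor L/L_0\rfloor .$$
Item (i) is then Lemma 3.1 with $\mathcal V=\mathcal V_{T-r}$. Item (ii) is Proposition 3.3.

To solve Problem 2.4, apply Lemma 3.4 with $\hat g=g(\hat\Theta)$ and $\delta=T^{-1/4}$. Once $\delta\le\delta_0$, the probability of failure is at most $2\exp(-\sqrt T/C^2)$, uniformly as required.

*Item (iii).* With no law, the cone $\mathcal V_T$ has nonempty interior. It therefore contains a ball $\mathbb B$ of any prescribed radius $\varrho$.

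Add a disturbance $e\in\mathbb B$ to the right-hand side of (4.1$_\pm$). By the definition of $\mathcal V_T$, it is produced by some $\Gamma$ and some $w\in\mathcal W_{T+\ell}$. Choose the initial state so that $y(t)=0$ for $t\le0$. This choice does not depend on $u$, because the input acts with delay $\ell$.

Draw $e$ uniformly from $\mathbb B$, independently of the seed. Given the seed, the record is a function of
$$\tilde e(t):=y_1(t)-2y_1(t-\ell)=e(t)\pm u_1(t-\ell),\qquad1\le t\le T,$$
and this function is the same for both signs.

The input $u(t-\ell)$ depends only on earlier samples of $\tilde e$. So $e\mapsto\tilde e$ is a triangular bijection that preserves Lebesgue measure. Hence $\tilde e$ has density
$$\mathbf 1_{\mathbb B}\big(\tilde e\mp u_1(\cdot-\ell)\big)/\operatorname{vol}\mathbb B .$$

The two densities agree on the event that $|u|\le b$ and $\tilde e$ lies in the concentric ball of radius $\varrho-b$. This event has probability at least
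$$(1-2b/\varrho)^T-\mathbb P(|u|>b).$$
By tightness we can choose $b$, and then $\varrho$, so that this is at least $1-\alpha$. The two joint laws of seed and record then differ by at most $\alpha$ in total variation.

By Lemma 4.1, the two success probabilities sum to at most $1+\alpha$. One of them is at most $\frac12+\alpha$ on average over $e$, and hence for some fixed $e$. As there are only two plants, Problem 2.4 is not solvable. ∎

## Appendix G. Proof of Theorem 4.3

A jump $\omega=w(t_0)-Sw(t_0-1)$ adds $h_{t-t_0}\omega$ to $(\Gamma w)(t)$ for $t\ge t_0$, where
$$h_j=\sum_{i=0}^{\min\{j,\ell\}}\Gamma_iS^{j-i}. \tag{G.1}$$
The matrices $h_0,\dots,h_\ell$ can be prescribed freely through $\Gamma$, and $h_j=h_\ell S^{j-\ell}$ for $j\ge\ell$.

**Claim G.1.** For a single row $\gamma$, the responses to a jump span a space of dimension at most $k$. There is a row $\gamma$ for which a jump can assign the first $k$ samples of its response arbitrarily.

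*Proof.* All the row vectors $h_j$ lie in the span of $h_0,\dots,h_{\ell+d-1}$, inside a space of dimension $n_w$. This proves the first statement.

For the second, choose a row $c$ such that $c,cS,\dots,cS^{d-1}$ are independent. Note that $0\le k-d\le\ell$. Set $h_j=cS^{j-(k-d)}$ for $j\ge k-d$. Since $k\le n_w$, we can choose $h_0,\dots,h_{k-d-1}$ so that $h_0,\dots,h_{k-1}$ are independent. ∎

Let $\mathcal V(L,R')$ be the set of windows of length $L$ of signals $\gamma w$, where $w$ has at most $R'$ resets. It is semialgebraic. There are finitely many patterns of reset times. For each pattern and each $\gamma$, the windows lie in a subspace of dimension at most $n_w+kR'$. Counting the coefficients of $\gamma$ gives
$$\dim\mathcal V(L,R')\le kR'+(\ell+2)n_w. \tag{G.2}$$

*Item (i).* Apply Lemma 3.1 with $\mathcal V=\mathcal V(T-r,R)$.

*Item (ii).* Fix $\tau'\in(k,\tau)$. By (G.2), we can choose $L$ so large that $\mathcal V:=\mathcal V(L,\lfloor M/\tau'\rfloor)$ has codimension greater than $p\ell$, where $M=L+r$.

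The number of blocks with more than $M/\tau'$ resets is at most
$$R\tau'/M\le(\tau'/\tau)(J+1).$$
For all large $T$, the hypothesis of Proposition 3.3 therefore holds with $\eta=(1-\tau'/\tau)/2$. Smaller values of $T$ are covered by enlarging the constant.

*Item (iii).* Take the row of Claim G.1 and resets at the times $1,k+1,2k+1,\dots$. If $T\le kR$, these produce every sequence in $\mathbb R^T$ with at most $R$ resets. The proof of Theorem 4.2(iii) then applies unchanged. ∎

## Appendix H. Proof of Theorem 4.4

Put $\bar u=\mu u$, $\bar y=\mu y$, $I=[d+1,T]$ and $n_0=T-d$. The map $u\mapsto\bar u$ is onto, so null sets of $\bar u$ pull back to null sets of $u$.

The *residual* of $(D,N)$ is $E=D\bar y-N\bar u$ on $I$. If (2.2) holds without noise, then $E=\mu\Gamma w$. This is a linear function of the jumps, and a reset at $t_0$ contributes only on $[t_0,t_0+\ell+d)$.

### H.1. Sufficiency

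Fix two plants with $G_1\ne G_2$, and denote their residuals by $E_1,E_2$.

**Claim H.1.** For all sets $A_1,A_2\subset I$, the linear map $(\bar u,\bar y)\mapsto(E_1|_{A_1},E_2|_{A_2})$ has rank at least
$$p|A_1\cup A_2|+|A_1\cap A_2|.$$

*Proof.* For $t\in A_1\cup A_2$, take the $p$ unit pulses in $\bar y(t)$. Both residuals vanish before $t$, and at $t$ both equal the pulse.

For $t\in A_1\cap A_2$, take one more signal. Let $\bar u$ be a pulse in a channel where $G_1$ and $G_2$ differ, and let $\bar y=G_1\bar u$. Then $E_1=0$ and $E_2=D_2(G_1-G_2)\bar u\ne0$. Shift the signal so that the first nonzero sample of $E_2$ is at $t$, and restrict it to the record.

The images assigned to $t$ vanish before $t$, and their retained values at $t$ are independent. All the images are therefore independent. ∎

Now also fix $\Gamma_1,\Gamma_2$ and two sets of at most $R$ reset times. Let $U$ be the subspace of those $\bar u$ for which, for some $\bar y$, both residuals are produced by jumps at these times. We show that
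$$\operatorname{codim}U\ge n_0-p\ell-KR. \tag{H.1}$$

We use one principle throughout. Retain the equations of plant $i$ at the times in $A_i$. Then $\operatorname{codim}U$ is at least the rank in Claim H.1, minus the number of scalar unknowns among $\bar y$ and the jumps that occur in the retained equations.

Let $B_i\subset I$ be the union of the intervals affected by the resets of plant $i$. It has at most $R$ components, and $|B_i|\le(\ell+d)R$.

(a) Take $A_1=A_2=I$. There are at most $p(n_0+\ell)+2n_wR$ unknowns. So
$$\operatorname{codim}U\ge n_0-p\ell-2n_wR .$$

(b) Take $A_1=I$ and $A_2=I\setminus B_2$. Only the jumps of plant 1 occur. So
$$\operatorname{codim}U\ge n_0-p\ell-(n_w+\ell+d)R .$$

(c) Let $O=B_1\cap B_2$ and $F=I\setminus(B_1\cup B_2)$. Let $o$ be the sum of $\min\{\text{length},\ell\}$ over the components of $O$. Then
$$|F|=n_0-|B_1|-|B_2|+|O|\ge n_0-2(\ell+d)R+o. \tag{H.2}$$

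Suppose first that $o\le\ell R$. Take $A_i=I\setminus B_i$, so that no jump occurs. A sample of $\bar y$ that occurs lies in $I\setminus O$, or among the $\ell$ instants before $I$, or among the last $\ell$ instants of a component of $O$. Hence
$$\operatorname{codim}U\ge|F|-p\ell-po\ge n_0-p\ell-\big((p+1)\ell+2d\big)R .$$

Suppose instead that $o>\ell R$. Then $O$ has at least $R+1$ components. The number of components of a set of integers is its size minus the number of its adjacent pairs. It follows that $B_1\cup B_2$ and $B_1\cap B_2$ together have at most $2R$ components. So $B_1\cup B_2$ has at most $R-1$ components, and $F$ has at most $R$.

Take $A_1=A_2=F$. At most $p(|F|+\ell R)$ unknowns occur. With (H.2),
$$\operatorname{codim}U\ge|F|-p\ell R\ge n_0-\big((p+1)\ell+2d\big)R .$$

Together, (a), (b) and (c) prove (H.1).

The pairs of plants with $G_1\ne G_2$, together with $\Gamma_1$ and $\Gamma_2$, form a semialgebraic family with $2pq+2p(\ell+1)n_w$ parameters. There are finitely many reset patterns. Under the hypothesis of (i), the union of all the subspaces $U$ thus has measure zero. This proves (i).

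Argument (c) uses only the supports of the residuals, and so involves only the $2pq$ parameters of the two plants. Appendix I relies on this.

### H.2. Necessity

*The case $p=1$ or $n_w\le\ell+d$.* Here $K=2k$. Add disturbances $e_\pm=\gamma w_\pm$ to (4.1$_\pm$), with the row $\gamma$ of Claim G.1, and take $y(t)=0$ for $t\le0$. The two records coincide if
$$e_-(t)-e_+(t)=2u_1(t-\ell),\qquad1\le t\le T .$$

Cut time into intervals of length $k$. Reset $w_+$ at the start of the odd intervals and $w_-$ at the start of the even ones. By Claim G.1, each jump can be chosen to enforce the identity on its interval. If $T\le2kR$, each exosignal needs at most $R$ resets. This construction works for every $S$.

If $n_w\le\ell$, then $k\le\ell$, and a jump at $t_0$ uses only inputs before $t_0$. The construction is then causal and applies to feedback experiments.

*The case of rich $S$.* Here $K=(p+1)\ell+2d$. Choose $h_\ell$ so that the $pd$ rows of $h_\ell,h_\ell S,\dots,h_\ell S^{d-1}$ are independent. Then choose $h_0,\dots,h_{\ell-1}$ so that all $p(\ell+d)$ rows of $h_0,\dots,h_{\ell+d-1}$ are independent. Richness permits both choices.

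With the corresponding $\Gamma$, a jump at $t_0$ assigns $\mu\Gamma w$ arbitrarily on $[t_0,t_0+\ell+d)$. The initial state of $w$ adds to $\Gamma w$ an arbitrary $\mathbb R^p$-valued solution of $\mu e=0$.

Let $t_j=d+1+jK$ for $j\ge0$. Reset the exosignal of (4.2$_+$) at the times $t_j$, and that of (4.2$_-$) at the times $t_j+d$. If $T\le KR$, each has at most $R$ resets in the record.

It suffices to construct $\bar y$ such that each residual vanishes outside its own affected intervals. Indeed, take any $y$ with $\mu y=\bar y$. By the two properties of $\Gamma$, both plants then satisfy (2.2) for suitable jumps and initial states.

Set $\bar y=0$ before $t_0$, and define it on each period $[t_j,t_j+K)$ as follows.

1. On the first $d$ instants, let $(\bar u,\bar y)$ follow the equations of (4.2$_-$).
2. On the next $\ell$ instants, which are affected for both plants, leave $\bar y$ free.
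3. On the last $d+p\ell$ instants, let $(\bar u,\bar y)$ follow the equations of (4.2$_+$).

It remains to make (4.2$_-$) hold on the last $p\ell$ instants as well. This means
$$2\bar y_1(t-\ell)-\bar y_p(t-\ell)=\bar u_1(t-\ell). \tag{H.3}$$

Under (4.2$_+$), $\bar y(t)$ equals $\Pi\bar y(t-\ell)$ plus input terms, where $\Pi$ is the cyclic shift on $\mathbb R^p$. Let $c$ be the functional $y\mapsto 2y_1-y_p$. The entries of an eigenvector of $\Pi$ have equal modulus, so $c$ annihilates no eigenvector. Hence $(\Pi,c)$ is observable.

In each residue class modulo $\ell$, (H.3) consists of $p$ equations for one free vector. Their coefficient rows are $c\Pi^i,\dots,c\Pi^{i+p-1}$ for some $i\ge0$. These rows are independent, because $\Pi$ is invertible and $(\Pi,c)$ is observable. So the free values can be chosen to satisfy (H.3).

In both cases Lemma 4.1 completes the proof of (ii). ∎

## Appendix I. Proof of Proposition 4.5

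Say that $\Theta'$ *fits a record with $R'$ exceptions* if its residual is supported on $R'$ intervals of length $\ell+d$. A greedy scan decides this. We use two facts.

First, there is a constant $c\le C'(\ell+d)$, with $C'$ depending only on $m$ and $p$, for which the following holds. Suppose that a subrecord has $T'>\tau_0R'+c$ equations and at most $R'$ resets. Then every $\Theta'$ that fits it with $R'$ exceptions has transfer function $G$.

In the first setting this is Lemma 3.1, applied conditionally on the earlier inputs. Indeed, the scalar sequences $e$ with $\mu e$ supported on $R'$ such intervals form a set of dimension at most $d+(\ell+d)R'$. In the second setting it is argument (c) of Appendix H. There are finitely many subrecords, so one null set covers them all.

Second, every $\Theta'$ with transfer function $G$ fits the whole record with $R$ exceptions. To see this, suppose that there is no reset in $(t-\ell-d,t]$. Then $(\bar u,\bar y)$ is a trajectory of the undisturbed plant on $[t-\ell,t]$. By controllability it is part of a trajectory that starts from rest. The residual of $\Theta'$ therefore vanishes at $t$.

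Now put
$$R':=\Big\lceil\frac{3(c+\ell+1)}{\eta\tau_0}\Big\rceil,\qquad T':=\tau_0R'+c+1 ,$$
taking $c$ to be an integer. Then $T'+\ell\le(1+\eta/3)\tau_0R'$. For a suitable $C$, the hypothesis gives both $T\ge4(T'+\ell)/\eta$ and $T>\tau_0R+c$.

The number of disjoint subrecords with $T'$ equations is then at least
$$\Big\lfloor\frac T{T'+\ell}\Big\rfloor\ge\frac{T}{(1+\eta/3)^2\tau_0R'}\ge\frac R{R'} .$$
One of them contains at most $R'$ resets.

The algorithm runs through these subrecords and through all choices of $R'$ intervals of length $\ell+d$ in each. For every choice it does the following.

1. It solves the linear equations in $\Theta'$ which state that the residual vanishes off the chosen intervals.
2. If there is a solution, it takes any one and tests whether it fits the whole record with $R$ exceptions.
3. It returns the first solution that passes.

For a subrecord with at most $R'$ resets and the correct intervals, the equations are solvable. Any solution has transfer function $G$ by the first fact, and passes the test by the second. Conversely, any candidate that passes has transfer function $G$, by the first fact applied to the whole record.

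There are at most $T(T'+\ell)^{R'}$ candidates. Each costs at most $T$ times a polynomial in $(\ell+d)/\eta$. Since $R'=O(1/\eta)$ and $T'=O((\ell+d)/\eta)$, the stated bound follows. ∎
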